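# What Self-Assembled Learning Circuits Minimize

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Self-Assembling Motif (SAM) of Liao et al. builds its own credit-assignment circuit from four local plasticity rules and uniform synaptic decay. We ask what the finished circuit minimizes. In linear networks of every depth and width, its steady states compute exactly the critical points of the loss plus a multiple of the *log-determinant* of the network map. We also determine for which depths, output dimensions and learning rates the attractors must be the local minima. In ReLU networks with one hidden layer and one output, the penalty is the logarithm of the path norm. For every other depth and number of outputs, there are ReLU attractors that no smooth penalty explains. Finally, a deep circuit can settle on a function while its weights grow and shrink exponentially. In linear networks this is unavoidable unless one ratio of the four learning rates equals one, and we compute the rates exactly.

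**Significance**

Synaptic decay is usually read as a quadratic cost on the weights. This reading fails when the circuit that delivers the error is itself plastic. Decay then acts as a logarithmic cost, fixes the gain of the readout independently of the task, and need not keep synapses bounded.

**Keywords:** Biological learning | Self-assembly | Implicit regularization | Synaptic plasticity | Stability

## 1 Introduction

Models of learning in the brain are commonly judged by how closely one weight update resembles a gradient step. That comparison says little about where learning ends. A learning-rate matrix multiplies the gradient but not the synaptic decay, so it changes the balance between them. If the matrix is itself learned, this balance has to be derived from the plasticity rules.

The Self-Assembling Motif [1] poses the problem in a clean form. Two streams of neurons are joined by four families of plastic synapses. Liao et al. prove that, when two alignment errors are small, the forward weights take a gradient step with a learned learning-rate matrix. They also count the objective of a self-organizing system among the things a theory must specify. Their theorem does not identify this objective, and it does not say whether the circuit ever stops changing.

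We therefore ask: *when SAM has finished assembling itself, what has it minimized?*

We answer this for the averaged dynamics, with no alignment hypothesis. For a linear network with end-to-end map $A$ and loss $F$, the objective is

$$F(A)+\lambda\sum_{i\le \operatorname{rank}A}\log\sigma_i(A),$$

where $\lambda$ is explicit and independent of the data. Gradient descent with weight decay produces such a logarithm only in the limit of infinite depth. SAM produces it with one hidden layer. The logarithm survives in shallow ReLU networks with one output, and no smooth penalty survives a second ReLU layer or a second output.

The answer rests on a symmetry of the learning rule. Whole levels of the circuit can be rescaled against each other without changing what it computes or how it learns. A deep circuit can drift along this symmetry forever.

## 2 Related Work

The closest work is [1] and its companion [2]. Both express a heterosynaptic update as a preconditioned gradient. The first assumes small alignment errors and cross-stream matrices of full column rank, and the second assumes that the instructive synapses are stationary on the given input. Huh's commentary [3] points out that linear feedback cannot track the forward gates, and raises depth instability and low-rank routing as open issues. To our knowledge, the steady states of SAM have not been classified before.

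### 2.1 End states of local learning rules

In the Kolen–Pollack rule [4, 5], decay erases the difference between forward and feedback weights. What remains is gradient descent with a quadratic penalty. For fixed random feedback [6], convergence and implicit regularization are studied in [7, 8], and a two-weight example shows that only some minima attract [9]. A Hebbian/anti-Hebbian network is analyzed in [10] through an attracting invariant manifold. We also use such manifolds. Our decaying quantities are modeled on those of [1, 4] and on the balance laws of gradient flow [11].

### 2.2 Logarithmic penalties and symmetry

The log-determinant is a classical surrogate for rank [12]. Weight decay on a linear network of depth $L$ induces the penalty $\sum_i\sigma_i^{2/L}$ [13], whose first correction to the rank at large $L$ is a log-determinant [14]. The relative, or natural, gradient that appears below comes from source separation [15, 16]. Trading decay for exponential rescaling is an idea of Li and Arora [17], and drift along a symmetry is standard for relative equilibria [18].

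## 3 Results

### 3.1 A symmetry of the learning rule

**Notation.** We follow [1], with $n=L-1\ge1$ hidden layers and $d_L$ outputs. The upstream pathway is

$$a^0=x,\qquad a^\ell=\phi(W^{\ell-1}a^{\ell-1}),\qquad \hat y=W^na^n,$$

where $\phi$ is the ReLU or the identity. The diagonal matrix $D^\ell$ holds the gates of layer $\ell$. The data set is finite, $\mathbb E$ averages over it, and each sample has a smooth loss. We write $F$ for the mean loss and $e$ for minus the gradient of a sample's loss in $\hat y$. The downstream pathway is linear, as in the default setting of [1]: $\bar h^{n+1}=e$ and $\bar h^\ell=\bar W^\ell\bar h^{\ell+1}$.

We study Algorithm 2 of [1] in full-batch, continuous-time form. For $1\le\ell\le n$,

$$
\begin{aligned}
\dot W^{\ell-1}&=\eta_W\,\mathbb E[D^\ell\bar V^{\ell-1}\bar h^\ell(a^{\ell-1})^T]-\gamma W^{\ell-1},\\
\dot{\bar V}^{\ell-1}&=\eta_{\bar V}\,\mathbb E[a^\ell(\bar h^\ell)^T]-\gamma\bar V^{\ell-1},\\
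\dot V^\ell&=\eta_V\,\mathbb E[\bar h^\ell(a^\ell)^T]-\gamma V^\ell,\\
\dot{\bar W}^\ell&=\eta_{\bar W}\,\mathbb E[V^\ell a^\ell(\bar h^{\ell+1})^T]-\gamma\bar W^\ell,\\
\dot W^n&=\eta_W\,\mathbb E[e(a^n)^T]-\gamma W^n .
\end{aligned}\tag{1}
$$

All five constants are positive. We call $\theta_\ell=(W^{\ell-1},\bar V^{\ell-1},V^\ell,\bar W^\ell)$ *level* $\ell$. It consists of the synapses that end in hidden layer $\ell$ of either stream.

Multiply each $\theta_\ell$ by $c_\ell>0$, where $c_1\cdots c_n=1$. Then $a^\ell$ gains the factor $c_1\cdots c_\ell$, the output and error are unchanged, and $\bar h^\ell$ gains the factor $c_\ell\cdots c_n$. Every term in $\dot\theta_\ell$ therefore gains exactly $c_\ell$, so these *level scalings* map solutions to solutions. The natural end states are those at rest up to this symmetry.

**Definition 1.** A *steady state* is a circuit whose output is not identically zero on the data, and at which

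$$\dot W^n=0,\qquad \dot\theta_\ell=(\gamma_\ell-\gamma)\theta_\ell,\qquad \gamma_\ell>0,\qquad \sum_{\ell=1}^n\gamma_\ell=n\gamma .$$

Level $\ell$ then scales as $e^{(\gamma_\ell-\gamma)t}$ while the function stays fixed. The condition $\gamma_\ell>0$ says that the level outlasts an unused synapse. Every fixed point with nonzero output is a steady state, and for $n=1$ there are no others.

Factoring out these exponentials gives the *comoving flow*, which is (1) with $\gamma_\ell$ in place of $\gamma$ in level $\ell$. The steady state is an equilibrium of this flow.

**Definition 2.** A steady state has *index $k$* if the comoving flow is smooth near it and, for some $m\ge0$:

- it lies on an $m$-dimensional manifold of equilibria that all compute the same function;
- the Jacobian has exactly $m$ eigenvalues on the imaginary axis and $k$ to its right, counted with multiplicity.

A state of positive index is unstable. Near a state of index zero, every comoving solution converges exponentially to a point of the manifold [19, Theorem 2.1 and Remarks 2.2]. We call such a state *attracting*.

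Three constants appear throughout:

$$\rho=\frac{\eta_W\eta_{\bar V}}{\eta_V\eta_{\bar W}},\qquad \lambda=\frac{\eta_W\,\gamma_n^2}{\eta_V\eta_{\bar W}\,\gamma},\qquad \kappa^2=\frac{\eta_W\lambda}{\gamma}.\tag{2}$$

### 3.2 Self-assembly fixes the gain of the readout

**Theorem 1.** *At every steady state of a ReLU or linear network, the following hold for $1\le\ell\le n$.*

*(a) Each nonzero row of $W^{\ell-1}$, once normalized, is a critical point on the unit sphere of*
$$\omega\mapsto\big\|\mathbb E[\bar h^\ell\,\phi(\omega\cdot a^{\ell-1})]\big\| .$$
*Here $\bar h^\ell$ and $a^{\ell-1}$ are held fixed, and the ReLU is given derivative $0$ at $0$. The critical value is $\gamma_\ell/\sqrt{\eta_W\eta_{\bar V}}$.*

*(b) $1\le\operatorname{rank}V^\ell=\operatorname{rank}\bar W^\ell\le d_L$.*

*(c) Every $q$ in the row space of $\bar W^n$ satisfies*
$$W^n(W^n)^Tq=\kappa^2q,\qquad \mathbb E[e\hat y^T]\,q=\lambda q .$$

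**Remark 1.** By (a), each neuron makes its own correlation with the fed-back error stationary. This is the principle of cascade-correlation [20]. By (b), the full-rank hypothesis of [1, Theorem 1] fails at every steady state once an upstream hidden layer is wider than the output.

At a fixed point, $\kappa=\eta_W/\sqrt{\eta_V\eta_{\bar W}}$, whatever the data and the decay. For softmax cross-entropy, $\mathbf 1^Te=0$, so $\mathbf 1^TW^n=0$ and $\bar W^n\mathbf 1=0$. If $\bar W^n$ has the largest possible rank, $d_L-1$, then (c) gives
$$W^n(W^n)^T=\kappa^2\big(I-\mathbf 1\mathbf 1^T/d_L\big).$$
The class vectors then form an exact regular simplex, as in neural collapse [21], even for imbalanced and overlapping classes.

### 3.3 Linear circuits have a log-determinant penalty

Let $\phi$ be the identity and $A=W^n\cdots W^0$. On the manifold of matrices of rank $r$, define

$$\mathcal L(A)=F(A)+\lambda\sum_{i=1}^r\log\sigma_i(A).$$

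**Theorem 2.** *Consider a linear network with any depth, widths, data and learning rates.*

*(a) Every steady state has*
$$\gamma_\ell=n\gamma\,\frac{\rho^{\ell/2}}{\sum_{j=1}^n\rho^{j/2}}.\tag{3}$$
*In particular, $\lambda$ is independent of the data. If $n\ge2$ and $\rho\ne1$, every fixed point of (1) has zero output on the data.*

*(b) A matrix $A$ of rank $r\ge1$ is computed by a steady state if and only if it is a critical point of $\mathcal L$ and every hidden layer of both streams has width at least $r$.*

*(c) Suppose $n=1$, or $d_L=1$, or $\rho=1$. If $A$ is a nondegenerate critical point of Morse index $k$, then every steady state computing $A$ has index $k$. Thus nondegenerate local minima attract and nondegenerate saddles are unstable.*

*(d) For every $n\ge2$ and $\rho\ne1$, conclusion (c) fails with two outputs. There is a quadratic loss, not necessarily convex, for which an unstable steady state computes a nondegenerate local minimum.*

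**Remark 2.** The mechanism is easiest to see for $\rho=1$ and a square hidden matrix $U$. The learned learning rate becomes proportional to $UU^T$, and
$$U=UU^T\,\nabla_U\log|\det U| .$$
In the geometry that the circuit builds, ordinary decay is the gradient of a log-determinant. This does not prove (c), because the feedback carries an isometry that generally differs from the actual readout. The proof has to control that difference.

For example, take whitened least squares, $F(A)=\frac12\|A-A_*\|_F^2+\text{const}$. At a critical point, each nonzero singular value $\sigma$ of $A$ corresponds to a singular value $s=\sigma+\lambda/\sigma$ of $A_*$. Modes with $s<2\sqrt\lambda$ cannot be retained. At a local minimum, a retained mode has $\sigma=\frac12\big(s+\sqrt{s^2-4\lambda}\big)$, so strong modes are almost unbiased.

### 3.4 Shallow ReLU circuits have a log path-norm penalty

For $n=d_L=1$, write
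$$\hat y=\sum_i s_i\,\phi(\xi_i\cdot x).$$
Here $s_i$ is the sign of the $i$th readout weight, and $\xi_i$ is the $i$th row of $W^0$ times the absolute value of that weight.

**Theorem 3.** *Consider a ReLU network with $n=d_L=1$ and any widths. Suppose $\xi_i\cdot x\ne0$ for every neuron and sample. Then $(s,\xi)$ comes from a steady state if and only if $\xi$ is a critical point of*
$$\mathcal L(\xi)=F(\xi)+\lambda\log\sum_i\|\xi_i\| .$$
*If the critical point is nondegenerate, the index of every such steady state equals its Morse index.*

### 3.5 No penalty describes the remaining ReLU circuits

**Theorem 4.** *Consider ReLU networks with loss $\frac12\|y-\hat y\|^2$. Fix any learning rates, any downstream widths and any $(n,d_L)\ne(1,1)$. For suitable upstream widths, the following hold.*

*(a) There are a circuit $\theta^*$ and data sets with common inputs, indexed by $\varepsilon$ in an open interval, such that $\theta^*$ is an attracting steady state for all of them, while $\nabla_{W^0}F_\varepsilon(\theta^*)$ is a nonconstant affine function of $\varepsilon$. Hence no differentiable penalty $\Omega$ that is independent of the labels makes every attractor a critical point of $F+\Omega$.*

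*(b) If $n\ge2$, the interval can be all of $\mathbb R$. As $|\varepsilon|\to\infty$, the angle between $-\nabla_{W^0}F_\varepsilon$ and the plastic term $\dot W^0+\gamma W^0$ tends to $90^\circ$.*

*(c) If $n\ge2$, some data set has an attracting steady state that is not a fixed point. From an open set of initial circuits, the function then converges while some weights diverge exponentially.*

**Remark 3.** Part (c) includes $\rho=1$. Balancing the rates stops the drift in linear networks, but no choice of the four rates stops it for all ReLU tasks.

## 4 Discussion

SAM's decay does not act as the quadratic penalty that it resembles. The pair $(V^\ell,\bar W^\ell)$ amplifies itself at a rate set by a correlation between error and activity. A steady state must hold that correlation exactly at threshold. This gives the fixed value of $\mathbb E[e\hat y^T]$ in Theorem 1(c), which is what stationarity of a logarithmic penalty requires. In a deep linear circuit, adjacent levels place two thresholds on the same correlation. They agree at rest only when $\rho=1$, and otherwise drift makes up the difference.

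**Scope.** The results concern averaged dynamics with uniform decay and linear feedback. The stability statements are local, and we do not prove convergence from random initialization. Theorem 3 excludes silent neurons and states on a ReLU kink. The diagnostic runs in [1] use minibatches, momentum and unequal decays, so we do not claim that drift caused the divergence reported there.

**Testable consequences.**

1. Changing $\eta_{\bar W}$ alone can move $\rho$ across one. In a deep linear circuit, this reverses which end of the hierarchy grows.
2. At a fixed point, doubling both $\eta_V$ and $\eta_{\bar W}$ halves the readout gain $\kappa$, while changing $\gamma$ leaves it unchanged.
3. In the settings of Theorems 2 and 3, widening the feedback beyond $d_L$ creates no new steady-state functions. Any benefit of width there must come from transients or from selection among steady states.

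## Materials and Methods

All results are analytic, and no simulations were used. The proofs are in the Supporting Information. Beyond standard facts about linearization, they use the stability principle quoted after Definition 2 and the inertia theorem stated below.

---

# Supporting Information

## A Theory

### A.1 Setup

Put $K_\ell=\mathbb E[\bar h^{\ell+1}(a^\ell)^T]$ for $0\le\ell\le n$. At a steady state,

$$\gamma_\ell V^\ell=\eta_V\bar W^\ell K_\ell,\qquad \gamma_\ell\bar W^\ell=\eta_{\bar W}V^\ell K_\ell^T,\qquad \gamma W^n=\eta_WK_n,\tag{4}$$

and therefore

$$\bar W^\ell K_\ell K_\ell^T=\frac{\gamma_\ell^2}{\eta_V\eta_{\bar W}}\,\bar W^\ell .\tag{5}$$

**Inertia theorem** [22]. *Suppose a quadratic form $\mathcal E$ has negative definite derivative along $\dot x=Jx$. Then $J$ has no eigenvalue on the imaginary axis, and the number of its eigenvalues with positive real part equals the number of negative eigenvalues of $\mathcal E$.*

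**Lemma 1 (Decaying quantities).** *Let the functions $\Delta_j$ have independent differentials at an equilibrium and satisfy $\dot\Delta_j=-c_j\Delta_j$ with $c_j>0$. Then they vanish there, and the index may be computed on their common zero set.*

*Proof.* They vanish because $\dot\Delta_j=0$ at an equilibrium. The zero set is an invariant manifold. On the quotient by its tangent space, the Jacobian has eigenvalues $-c_j$. ∎

In the comoving flow, $\eta_V\bar V^{\ell-1}-\eta_{\bar V}(V^\ell)^T$ decays at rate $\gamma_\ell$, as in [1, Lemma 1]. By Lemma 1 above, we set it to zero from now on.

**Lemma 2 (Unused neurons).** *Suppose a steady state has index $k$, all downstream hidden layers have width $r$, and each $\bar W^\ell$ has rank $r$. Suppose that, for $1\le\ell\le n$, the largest singular value of $K_\ell$ is $\gamma_\ell/\sqrt{\eta_V\eta_{\bar W}}$, with multiplicity $r$. Then the index remains $k$ when downstream neurons with zero synapses are added.*

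*In a linear network the same holds for upstream neurons, with $W^{\ell-1}$, $K_{\ell-1}$ and $\eta_W\eta_{\bar V}$ in place of $\bar W^\ell$, $K_\ell$ and $\eta_V\eta_{\bar W}$.*

*Proof.* A new downstream neuron has a row $v$ in $V^\ell$ and a row $b$ in $\bar W^\ell$. Written as columns, they obey
$$\dot v=\eta_VK_\ell^Tb-\gamma_\ell v,\qquad \dot b=\eta_{\bar W}K_\ell v-\gamma_\ell b .$$
To first order, $K_\ell$ may be frozen at its steady value. This block has $r$ zero eigenvalues, and the others are negative.

The neuron's weights onto old downstream neurons decay, and to first order they are driven only by $b$. The old synapses are affected only at second order, since a path through a new neuron uses two new synapses. The Jacobian is therefore block triangular.

Rotations of the enlarged layer preserve the flow and the function. They add $r$ dimensions to the manifold of equilibria for each new neuron, which matches the new zero eigenvalues. The upstream argument is identical. ∎

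**Normalization.** Suppose the $\gamma_\ell$ are given by (3). Put $\nu_\ell=\gamma_\ell/\gamma$, so that $\sum\nu_\ell=n$. Measure time in units of $1/\gamma$, let $\beta=\kappa^{-1/n}$, and substitute

$$W^{\ell-1}=\beta U_\ell,\qquad \bar W^\ell=\frac{\beta}{\sqrt\rho}B_\ell,\qquad V^\ell=\frac{\beta\eta_V}{\sqrt{\eta_W\eta_{\bar V}}}V_\ell,\qquad W^n=\kappa W .$$

The network function is unchanged. Written in terms of the error $e/\lambda$, each plastic term of level $\ell$ has coefficient
$$\frac{\sqrt{\eta_V\eta_{\bar W}}\;\rho^{-(n-\ell)/2}\lambda}{\kappa\gamma}=\nu_\ell,$$
and that of the readout has coefficient $\eta_W\lambda/(\kappa^2\gamma)=1$. So the comoving flow becomes (1) with all five constants equal to one, loss $F/\lambda$, and the equations of level $\ell$ multiplied by $\nu_\ell$. This holds for both activations. In these variables we rename $F/\lambda$ and $\mathcal L/\lambda$ as $F$ and $\mathcal L$, and $K_\ell$ refers to the normalized circuit.

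### A.2 Proof of Theorem 1

(a) Let $w$ and $v$ be the $i$th rows of $W^{\ell-1}$ and $\bar V^{\ell-1}$, written as columns. Put $K=\mathbb E[D^\ell_{ii}\bar h^\ell(a^{\ell-1})^T]$. Steadiness gives $\gamma_\ell w=\eta_WK^Tv$ and $\gamma_\ell v=\eta_{\bar V}Kw$, so

$$K^TKw=\frac{\gamma_\ell^2}{\eta_W\eta_{\bar V}}\,w .\tag{6}$$

Now $Kw=\mathbb E[\bar h^\ell\phi(w\cdot a^{\ell-1})]$, and $K^TKw$ is the gradient of half its squared norm. This proves (a).

(b) By (4), the two ranks agree and are at most $\operatorname{rank}K_\ell$. This is at most $d_L$, because $\bar h^{\ell+1}$ is a fixed linear image of $e$. If $\bar W^\ell=0$, then $\bar h^\ell=0$, so $W^{\ell-1}=0$ and the output vanishes.

(c) Apply (5) with $\ell=n$. Then use $W^n=(\eta_W/\gamma)K_n$ and $\mathbb E[e\hat y^T]=K_n(W^n)^T$. ∎

### A.3 Proof of Theorem 2(a) and (b)

**I1 (ranks and rates).** Let $R=\mathbb E[ex^T]=-\nabla F(A)$. In a linear network,
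$$K_\ell=\bar W^{\ell+1}\cdots\bar W^n\,R\,(W^{\ell-1}\cdots W^0)^T .$$
Besides (4), a steady state satisfies
$$\gamma_\ell W^{\ell-1}=\eta_W\bar V^{\ell-1}K_{\ell-1},\qquad \gamma_\ell\bar V^{\ell-1}=\eta_{\bar V}W^{\ell-1}K_{\ell-1}^T .$$
So the four matrices of a level have equal rank. The product $\bar W^\ell K_\ell$ contains a factor from every level, so by (4) all levels have the same rank $r\ge1$. Each $K_\ell$ contains a factor of rank $r$ and is a factor of a matrix of rank $r$. It therefore has rank $r$.

By (5), all nonzero singular values of $K_\ell$ equal $\gamma_\ell/\sqrt{\eta_V\eta_{\bar W}}$ when $\ell\ge1$. By (6), they equal $\gamma_{\ell+1}/\sqrt{\eta_W\eta_{\bar V}}$ when $\ell<n$. Hence $\gamma_{\ell+1}=\sqrt\rho\,\gamma_\ell$. With $\sum\gamma_\ell=n\gamma$, this proves (a).

**I2 (reduction to width $r$).** The activities $a^\ell$ and $\bar h^\ell$ lie in the column spaces of $W^{\ell-1}$ and $\bar W^\ell$. At a steady state each matrix is proportional to its plastic term, so all matrices are supported on these $r$-dimensional spaces. The flow commutes with orthogonal changes of basis in the hidden layers. By I1 and Lemma 2, we may assume that all hidden widths equal $r$.

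The normalized flow is

$$
\begin{aligned}
\dot U_\ell&=\nu_\ell(V_\ell^TK_{\ell-1}-U_\ell), & \dot V_\ell&=\nu_\ell(B_\ell K_\ell-V_\ell),\\
\dot B_\ell&=\nu_\ell(V_\ell K_\ell^T-B_\ell), & \dot W&=K_n-W .
\end{aligned}\tag{7}
$$

Write $P_\ell=U_\ell\cdots U_1$, with $P_0=I$ and $P=P_n$. Then

$$A=WP,\qquad K_\ell=B_{\ell+1}\cdots B_nRP_\ell^T,\qquad B_\ell K_\ell=K_{\ell-1}U_\ell^T .\tag{8}$$

At a steady state all the matrices have rank $r$, and $W=K_n$ satisfies $W^TW=I$.

**I3 (criticality).** Let $\mathcal T$ be the tangent space at $A$ of the manifold of rank-$r$ matrices. The orthogonal projection onto it is
$$\Pi X=X-(I-AA^+)X(I-A^+A).$$
Minus the gradient of $\mathcal L$ is $Z=\Pi R-(A^+)^T$. For any full-rank factorization $A=WP$ we have $A^+=P^+W^+$, so

$$ZP^T=RP^T-(W^+)^T,\qquad W^TZ=W^TR-(P^+)^T .\tag{9}$$

Since $Z\in\mathcal T$, it vanishes exactly when both products vanish.

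At a steady state, $RP^T=W=(W^+)^T$. Also $B_n=V_nW^T$, so
$$U_1=V_1^TB_1\cdots B_{n-1}V_n\,W^TR .$$
The factor before $W^TR$ is invertible, so $W^TR$ has the same row space as $U_1$, and hence as $P$. Together with $W^TRP^T=I$, this gives $W^TR=(P^+)^T$. Thus $Z=0$.

Conversely, let $A=Q\Sigma O^T$ be a thin singular value decomposition of a critical point. Set
$$W=Q,\quad U_1=\Sigma O^T,\quad V_1=\Sigma,\quad U_\ell=V_\ell=I\ \ (\ell\ge2),$$
$$B_\ell=V_\ell\ \ (\ell<n),\qquad B_n=V_nQ^T .$$
By (9), $K_0=O^T$, $K_n=Q$, and all other $K_\ell$ equal $I$. So (7) vanishes. The output is nonzero on the data because $RA^T\ne0$. Padding with zeros gives any larger widths. ∎

### A.4 One output: proof of Theorem 3

Consider a normalized circuit with one output and downstream widths one. Its first hidden layer is ReLU or linear, and each later hidden layer is a single linear neuron. Fix signs $s_i$. Let first-layer neuron $i$ have incoming weights $U_{1,i}\ne0$, outgoing weight $s_i\alpha_i$ and cross-stream weight $s_iv_i$, where $\alpha_i,v_i>0$. Let all remaining weights be positive.

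Then $\hat y=\sum_is_i\phi(\xi_i\cdot x)$, where $\xi_i$ is $U_{1,i}$ times the absolute product of the weights from neuron $i$ to the output. Put $S=\sum_i\|\xi_i\|$ and $\mathcal L=F+\log S$. In the ReLU case we work where no $\xi_i\cdot x$ vanishes.

**Lemma 3 (One output).** *The values of $\xi$ at equilibria of this form are exactly the critical points of $\mathcal L$. At a nondegenerate critical point, the index equals the Morse index, and the manifold of equilibria is the orbit of the level scalings.*

*Proof.* **Reduction.** The quantities $\|U_{1,i}\|^2-v_i^2$ and $B_1^2-\|v\|^2$ decay at rate $2\nu_1$. For $\ell\ge2$, the quantities $\|U_\ell\|^2-V_\ell^2$ and $V_\ell^2-B_\ell^2$ decay at rate $2\nu_\ell$. In each case the plastic terms cancel. We set them all to zero by Lemma 1.

Let $\omega_i,\hat v,\hat\alpha$ be the unit vectors along $U_{1,i},v,\alpha$. Put
$$p=B_1\cdots B_n,\qquad w=\|W\|,\qquad f_i=-\nabla_{\xi_i}F,\qquad c_i=p\,\hat v_i\,\omega_i\cdot f_i .$$
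Then $\xi_i=pw\,\hat v_i\hat\alpha_i\,\omega_i$, and the flow is

$$
\begin{aligned}
\dot\omega_i&=\nu_1p\,\big(f_i-(\omega_i\cdot f_i)\omega_i\big), & \dot w&=\hat\alpha\cdot c-w,\\
\dot{\hat v}&=\nu_1\big(c-(\hat v\cdot c)\hat v\big), & \dot B_1/B_1&=\nu_1(\hat v\cdot c-1),\\
\dot{\hat\alpha}&=\nu_2\big(c-(\hat\alpha\cdot c)\hat\alpha\big), & \dot B_\ell/B_\ell&=\nu_\ell(\hat\alpha\cdot c-1)\quad(2\le\ell\le n).
\end{aligned}
$$

For $n=1$, the symbol $\nu_2$ stands for $1/w$.

**Equilibria.** These expressions vanish exactly when $f_i=\omega_i/p$, $\hat\alpha=\hat v$ and $w=1$. Then $S=p$, so $f_i=\omega_i/S$, which is criticality of $\mathcal L$. Conversely, a critical point is realized by $p=S$, $w=1$ and $\hat v_i=\hat\alpha_i=(\|\xi_i\|/S)^{1/2}$.

**Linearization.** Let $\pi_i=\hat v_i^2$ at the equilibrium, and let $\mathcal H$ be the Hessian of $\mathcal L$. The following identities hold to first order. The vectors $g_i=f_i-\omega_i/S$ satisfy $g=-\mathcal H\,\delta\xi$. Let $g_i^\perp$ be the part of $g_i$ orthogonal to $\omega_i$, and define
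$$\chi_i=S\,\omega_i\cdot g_i,\quad \chi_0=\sum_i\pi_i\chi_i,\quad \chi_i'=\chi_i-\chi_0,\quad u=\log w,\quad \zeta_i=\log(\hat\alpha_i/\hat v_i).$$
Then $\sum\pi_i\zeta_i=0$ and $S=pw$, so $c_i/\hat v_i=1+\chi_i-u$. The flow becomes
$$\tfrac{d}{dt}\log\hat v_i=\nu_1\chi_i',\qquad \tfrac{d}{dt}\log\hat\alpha_i=\nu_2(\chi_i'-\zeta_i),\qquad \tfrac{d}{dt}\log p=n(\chi_0-u),$$
$$\dot u=\chi_0-2u,\qquad \dot\omega_i=\nu_1Sg_i^\perp .$$
Consequently,

$$
\begin{aligned}
\tfrac{d}{dt}\log\|\xi_i\|&=(\nu_1+\nu_2)\chi_i'-\nu_2\zeta_i+(n+1)\chi_0-(n+2)u,\\
\dot\zeta_i&=(\nu_2-\nu_1)\chi_i'-\nu_2\zeta_i .
\end{aligned}
$$

The variables $(\delta\xi,u,\zeta)$, subject to $\sum\pi_i\zeta_i=0$, are coordinates on the tangent space modulo the level scalings. The Jacobian vanishes along those scalings.

**Index.** Define
$$\mathcal E=\tfrac12\langle\delta\xi,\mathcal H\delta\xi\rangle+\frac{n+2}{2}u^2+\frac{\nu_2}{2(\nu_1+\nu_2)}\sum_i\pi_i\zeta_i^2 .$$
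The first term has derivative $-\sum_i g_i\cdot\dot\xi_i$, and $\|\xi_i\|=S\pi_i$ at the equilibrium. With $\mu=\nu_2^2/(\nu_1+\nu_2)$, substitution gives

$$
\begin{aligned}
-\dot{\mathcal E}={}&\frac n2\chi_0^2+\frac{n+2}2(\chi_0-2u)^2\\
&+\sum_i\pi_i\Big[\nu_1S^2\|g_i^\perp\|^2+(\nu_1+\nu_2-\mu)(\chi_i')^2+\mu(\chi_i'-\zeta_i)^2\Big].
\end{aligned}
$$

Since $0<\mu<\nu_1+\nu_2$ and $\mathcal H$ is invertible, the right side is positive definite. The inertia theorem finishes the proof. ∎

*Proof of Theorem 3.* Rotate the downstream layer so that $\bar W^1$ has a single nonzero entry, which is positive. By (4), $V^1$ then has a single nonzero row, a positive multiple of $W^1$. This is the form in Lemma 3, padded with unused neurons. The matrix $K_1$ is one row, so Lemma 2 applies by (5). ∎

*Proof of Theorem 2(c) for $d_L=1$.* Here $r=1$, and I2 reduces all hidden widths to one. Flip the signs of hidden neurons to make $B_1,\dots,B_n$, $U_2,\dots,U_n$ and $W$ positive. Then $K_n=W>0$, so (8) gives $V_\ell=B_\ell K_\ell>0$. Apply Lemma 3 with one first-layer neuron and $\xi_1=A^T$. ∎

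### A.5 Several outputs: proof of Theorem 2(c) and (d)

In I4–I7 we assume $n=1$ or $\rho=1$, so every $\nu_\ell$ equals $1$. We work near a steady state in the setting of I2.

**I4 (an invariant manifold).** Consider the matrices
$$V_\ell^TV_\ell-U_\ell U_\ell^T\ \ (\ell\le n),\qquad V_\ell U_{\ell+1}^T-B_\ell V_{\ell+1}\ \ (\ell<n),\qquad B_nB_n^T-V_nV_n^T .$$
By (7) and the last identity in (8), each satisfies $\dot\Delta=-2\Delta$. Regard the first and third kinds as taking values in the symmetric matrices. Their differentials are jointly onto: first vary the invertible matrices $V_\ell$, and then the $B_\ell$. By Lemma 1 we restrict to their zero set $\mathcal N$.

Define $Q$ by $B_n=V_nQ^T$. On $\mathcal N$ we have $Q^TQ=I$, and $(U_1,\dots,U_n,Q,W)$ can otherwise be varied freely. Put $N_\ell=U_n\cdots U_\ell$ and $N_{n+1}=I$. Then
$$B_\ell\cdots B_n=V_\ell N_{\ell+1}^TQ^T .$$
We also have $U_\ell=U_\ell N_\ell^T(P^+)^TP_{\ell-1}^T$. This follows from $P_{\ell-1}P^+N_\ell=I$ for $\ell\ge2$, and from $U_1P^+P=U_1$ for $\ell=1$. Hence (7) gives

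$$
\begin{aligned}
\dot U_\ell&=U_\ell N_\ell^T\big(Q^TR-(P^+)^T\big)P_{\ell-1}^T,\\
\dot V_\ell&=V_\ell N_{\ell+1}^T\big(Q^TR-(P^+)^T\big)P_\ell^T,\\
\dot Q&=K_n-QK_n^TQ,\qquad \dot W=K_n-W .
\end{aligned}\tag{10}
$$

**I5 (neutral directions).** The map $(A,\,W-Q)$, from $\mathcal N$ to the product of the rank-$r$ manifold and $\mathbb R^{d_L\times r}$, is a submersion at the steady state. Indeed, $W-Q$ can be varied freely, and the variations $\delta Q\,P+Q\,\delta P$ fill $\mathcal T$.

On the fiber through the steady state, $W=Q$ and $Z=0$. By (9), every expression in (10) vanishes there. The $B_\ell$ are functions of the other variables, so they are at rest too. The fiber is thus a manifold of equilibria that compute $A$. It remains to analyze the linearization in the variables $a=\delta A$ and $\zeta=\delta W-\delta Q$.

**I6 (linearization).** Let $\mathcal H$ be the Hessian of $\mathcal L$ on $\mathcal T$, and put $g=\delta Z=-\mathcal Ha$. Write $\zeta=Qz+\zeta_\perp$ with $Q^T\zeta_\perp=0$.

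Since $Q^T\delta Q$ is antisymmetric, $\delta(W^TW)=z+z^T$. Differentiating $(W^+)^T=W(W^TW)^{-1}$ and using (9), we obtain
$$X:=\delta K_n-\delta Q=gP^T+\zeta_\perp-Qz^T .$$
By (10), $\delta\dot Q=X-QX^TQ$ and $\delta\dot W=X-\zeta$. Subtracting gives
$$\dot\zeta_\perp=-\zeta_\perp,\qquad \dot z=Pg^TQ-2z .$$
The variable $\zeta_\perp$ contributes only the eigenvalue $-1$, so we set it to zero.

Let $\mathcal T_0\subset\mathcal T$ consist of the matrices whose row and column spaces lie in those of $A$. Let $g_0$ be the projection of $g$ onto $\mathcal T_0$. Replace $z$ by the equivalent variable $Y=Qz^T(P^+)^T\in\mathcal T_0$. Then

$$
\begin{aligned}
\delta\big(Q^TR-(P^+)^T\big)&=Q^Tg-\zeta^TR=Q^T(g-Y),\\
\delta\dot W\,P&=(gP^T-Qz^T-Qz)P=(g-Y)A^TA-AY^TA .
\end{aligned}
$$

Define
$$\mathcal GM=MA^TA+\sum_{\ell=1}^nQN_\ell N_\ell^TQ^T\,M\,P_{\ell-1}^TP_{\ell-1},\qquad \mathcal CY=\mathcal GY+AY^TA .$$
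Since $\dot a=\delta\dot W\,P+Q\sum_\ell N_{\ell+1}\,\delta\dot U_\ell\,P_{\ell-1}$, the linearization is

$$\dot a=\mathcal Gg-\mathcal CY,\qquad \dot Y=g_0-2Y,\qquad g=-\mathcal Ha .\tag{11}$$

**I7 (index).** Every summand of $\mathcal G$ is self-adjoint and positive semidefinite, and preserves $\mathcal T$ and $\mathcal T_0$. The summand with $\ell=1$ is $AA^TM$. Hence
$$\langle M,\mathcal GM\rangle\ge\|MA^T\|_F^2+\|A^TM\|_F^2>0\qquad(0\ne M\in\mathcal T).$$
The map $Y\mapsto AY^TA$ is self-adjoint on $\mathcal T_0$, and
$$\langle Y,AY^TA\rangle=\operatorname{tr}\big((Y^TA)^2\big)=\operatorname{tr}\big((AY^T)^2\big).$$
Its absolute value is at most both $\|A^TY\|_F^2$ and $\|YA^T\|_F^2$. So $\frac12\mathcal G\preceq\mathcal C\preceq\frac32\mathcal G$ on $\mathcal T_0$.

For $\mathcal E=\frac12\langle a,\mathcal Ha\rangle+\frac12\langle Y,\mathcal CY\rangle$, equation (11) gives

$$
\begin{aligned}
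\dot{\mathcal E}&=-\langle g,\mathcal Gg\rangle+\tfrac12\langle g_0,\mathcal Cg_0\rangle-\tfrac12\langle g_0-2Y,\mathcal C(g_0-2Y)\rangle\\
&\le-\tfrac14\langle g,\mathcal Gg\rangle-\tfrac12\langle g_0-2Y,\mathcal C(g_0-2Y)\rangle .
\end{aligned}
$$

This is negative definite because $\mathcal H$ is invertible. The form $\mathcal E$ has as many negative eigenvalues as $\mathcal H$, so the inertia theorem proves (c). ∎

**I8 (unbalanced rates).** Let $n\ge2$ and $\rho\ne1$, so that $\nu_1\ne1$. Give every layer width two. Take $U_1=V_1=B_1=\Sigma=\operatorname{diag}(\sigma,1)$, and let all other matrices be $I$. By I3 this is a steady state whenever $\Sigma$ is critical, and then every $K_\ell$ equals $I$. We construct an eigenvector with eigenvalue $1$.

Put $t_\ell=1+1/\nu_\ell$, so that $t_1\ne2$, and let
$$M=\begin{pmatrix}0&1\\-1-t_1/2&0\end{pmatrix},\qquad X_\ell=\frac{t_\ell M+M^T}{t_\ell^2-1}.$$
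Thus $t_\ell X_\ell=X_\ell^T+M$. Set $\delta W=M/2$ and

$$
\begin{aligned}
(\delta U_1,\delta V_1,\delta B_1)&=(\Sigma^2X_1\Sigma^{-1},\ \Sigma X_1,\ \Sigma X_1^T),\\
(\delta U_\ell,\delta V_\ell,\delta B_\ell)&=(X_\ell,\ X_\ell,\ X_\ell^T)\qquad(\ell\ge2).
\end{aligned}
$$

Suppose $\delta K_n=M$. The last identity in (8) then gives $\delta K_\ell=M$ for $\ell\ge1$, and
$$\delta K_0=t_1\Sigma X_1\Sigma^{-1}-\Sigma^{-1}X_1^T\Sigma .$$
These values satisfy
$$t_\ell\delta U_\ell=\delta V_\ell^T+V_\ell^T\delta K_{\ell-1},\qquad t_\ell\delta V_\ell=\delta B_\ell+B_\ell\delta K_\ell,$$
$$t_\ell\delta B_\ell=\delta V_\ell+V_\ell\delta K_\ell^T,\qquad 2\delta W=\delta K_n,$$
which are the equations for an eigenvector of the linearization of (7) with eigenvalue $1$.

By (9), the supposition $\delta K_n=M$ is equivalent to $\mathcal Ha=-g$, where
$$a=\Big(\tfrac12M+\sum_{\ell\ge2}X_\ell+\Sigma^2X_1\Sigma^{-2}\Big)\Sigma,\qquad g=\big(M+\tfrac12M^T\big)\Sigma^{-1}.$$
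Both matrices have zero diagonal. As $\sigma\to\infty$,
$$\langle a,-g\rangle=\frac{(t_1-2)^2}{8(t_1^2-1)}\,\sigma^2+O(1).$$
Fix $\sigma$ so that this is positive. Then some symmetric positive definite operator on the matrices with zero diagonal sends $a$ to $-g$.

It remains to realize this operator by a loss. Quadratic sample losses at the inputs $(1,0),(0,1),(1,1)$ produce every quadratic polynomial in $A$ in which $A_{11}A_{22}$ and $A_{12}A_{21}$ have equal coefficients. Choose the terms in $A_{12},A_{21}$ to give the required block of $\mathcal H$, and include no terms that mix these entries with the diagonal. This fixes the coefficient of $A_{11}A_{22}$. Take the coefficients of $A_{11}^2$ and $A_{22}^2$ large enough that $\mathcal H\succ0$, and choose the linear terms to make $\Sigma$ critical. This proves (d). ∎

### A.6 Proof of Theorem 4

We return to the original variables. Until J6, all downstream hidden layers have width one.

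**J1 (a base attractor).** Use three inputs, two neurons in the first hidden layer, one neuron in each later hidden layer, and one output. Take signs $(+,-)$, with $\xi_1=(T,0,0)$ and $\xi_2=(0,T,0)$ for some $T>0$. Use the eight inputs
$$(2,1,\pm1),\quad(3,1,\pm1),\quad(1,-1,\pm1),\quad(2,-1,\pm1).$$
Near $\xi$, the output is $(\xi_1-\xi_2)\cdot x>0$ on the first four and $\xi_1\cdot x>0$ on the last four. So the later ReLU neurons act linearly on these inputs.

If $n\ge2$, add the inputs $(1,2,\pm1)$ with label $0$. They activate both first-layer neurons and give the second-layer neuron a strictly negative input. Their outputs and errors vanish identically nearby, so they contribute nothing to (1).

Each group of four inputs spans $\mathbb R^3$. The Hessian of $F$ in $\xi$ is therefore positive definite, and it does not depend on $T$ or the labels. The Hessian of $\lambda\log(\|\xi_1\|+\|\xi_2\|)$ is $O(T^{-2})$, where $\lambda$ is given by (2) and (3).

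Give the two members of each pair the same label. Criticality in the third coordinates is then automatic. The remaining four conditions form an invertible linear system for the four errors, and we choose the labels to solve it. For large $T$, the point $\xi$ is a nondegenerate minimum. Lemma 3 gives an attracting steady state $\theta^*$ with the rates (3).

**J2 (a gradient that SAM cannot see).** Let $n\ge2$. Add $\pm\varepsilon$ to the labels of $(2,1,\pm1)$, and add $\mp\varepsilon$ to those of $(1,2,\pm1)$. Let $z$ be the third column of $W^0$, which vanishes at $\theta^*$.

The equations of level 1 depend on the errors only through $\mathbb E[eD^1_{ii}x]$ for $i=1,2$. All four modified inputs activate both neurons, so the changes cancel identically near $\theta^*$. The other equations see the input only through $a^1$, so their changes cancel within each pair when $z=0$. Thus the vector field changes by a term that has no $z$-component and vanishes on $\{z=0\}$. In particular, the manifold of equilibria is preserved.

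At $\varepsilon=0$, the flow commutes with $z\mapsto-z$. Its Jacobian is therefore block diagonal with respect to $z$ and the remaining variables. The new term adds only one off-diagonal block, which leaves the spectrum unchanged. Hence $\theta^*$ is attracting for every $\varepsilon$.

The true gradient receives no contribution from $(1,2,\pm1)$, because the second gate is closed there. The third column of $\nabla_{W^0}F_\varepsilon$ is
$$-\frac{\varepsilon}{5}\,(W^n\cdots W^1)^T,$$
and its other columns do not depend on $\varepsilon$. The plastic term is $\gamma_1W^0$, whose third column is zero. This proves (a) and (b) for $n\ge2$ and one output.

**J3 (drift).** If $\rho\ne1$, the state $\theta^*$ already proves (c). Let $\rho=1$, take $\varepsilon=0$, and give both inputs $(1,2,\pm1)$ a small label $\tau\ne0$.

The level scalings act freely near $\theta^*$, so (1) induces a smooth flow on the local quotient. For $\tau=0$, Lemma 3 makes $\theta^*$ a hyperbolic sink of this flow. The sink persists for small $\tau$ and gives an attracting steady state.

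At this state write $\bar h^2=me$, $c=\mathbb E[ea^1]$ and $c'=\mathbb E[eD^2a^1]$. By (5) and (6),
$$\gamma_1=\sqrt{\eta_V\eta_{\bar W}}\,|m|\,\|c\|,\qquad \gamma_2=\sqrt{\eta_W\eta_{\bar V}}\,|m|\,\|c'\| .$$
The two square roots are equal. Moreover, $c=c'+\frac{\tau}{10}(a_++a_-)$, where $a_\pm$ are the first-layer activities at $(1,2,\pm1)$.

At $\tau=0$, equation (6) makes $c'$ a nonzero multiple of $(W^1)^T$, and $W^1a_\pm<0$. So $c'\cdot(a_++a_-)$ stays bounded away from zero for small $\tau$. Hence $\|c\|\ne\|c'\|$ for small $\tau\ne0$, and $\gamma_1\ne\gamma_2$. The $\gamma_\ell$ average to $\gamma$, so some level grows exponentially. This proves (c) for one output.

**J4 (more outputs).** Add an output with zero labels, a zero readout row $w'$, and a zero column $b'$ in $\bar W^n$. To first order,
$$\dot w'=-w'\big(\eta_W\mathbb E[a^n(a^n)^T]+\gamma I\big),$$
and $b'$ decays while being driven only by $w'$. The old variables are affected only at second order. So attraction is preserved, and J2 and J3 extend to every $d_L$.

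**J5 (one hidden layer and several outputs).** Let $n=1$ and $d_L\ge2$. By J1 and J4 we have a hyperbolic sink on the eight inputs. Give the second output a small readout row $w'\ne0$ orthogonal to the first row, and keep $b'=0$. Choose its labels, equal within pairs and of size $O(\|w'\|)$, so that its error $e_2$ satisfies
$$\eta_W\mathbb E[e_2(a^1)^T]=\gamma w' .$$
This is possible because the activities $a^1$ span $\mathbb R^2$.

The row $V^1$ is proportional to the first readout row, so the plastic term of $b'$ vanishes. The other equations are unchanged because $b'=0$. The modified circuit is thus a fixed point.

Now add $\pm\varepsilon$ to the second label of $(2,1,\pm1)$. This leaves $\mathbb E[e_2a^1]$ unchanged, so the circuit is still a fixed point. For small $w'$ and $\varepsilon$ it is still a sink, by continuity of the Jacobian. The third column of $\nabla_{W^0}F_\varepsilon$ is $-\frac\varepsilon4(w')^T$, which proves (a) in the remaining case.

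**J6 (wider feedback).** In all these examples each $K_\ell$ with $\ell\ge1$ has one singular value fixed by (5), and its other singular values are zero or small. Lemma 2 extends the examples to arbitrary downstream widths. ∎
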